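# The Price of Short Routes in Robust Network Design

Claude

*Autonomous unpublished manuscript*

In robust network design (RND), one fixes a path for each pair of terminals in an undirected network, and reserves enough capacity for every demand matrix in a given universe. Cheap solutions, such as the hierarchical hubbing solutions of Olver and Shepherd, may join nearby terminals by very long paths. We ask how much more must be paid if every route is to be at most $t$ times as long as a shortest path, where the length of an edge is its per-unit cost. For $n$-node networks and $t\ge\log^{1+\epsilon}n$, with $\epsilon>0$ fixed, we show that the worst-case factor is $\Theta(1+\log n/\log t)$. The upper bound holds for every universe, and comes from a randomized procedure that shortens any given solution.

In the second part of the paper, we consider tree-demands. The matching lower bound already holds for a unit-capacity tree, with the three-dimensional grid as the network. So a constant factor in cost can force polynomial stretch, although logarithmic stretch suffices for light spanners. This requires a deep hierarchy. If paths in the tree have at most $m$ edges, then stretch $(O(\epsilon^{-1}\log n))^{m-1}$ is achievable at $1+\epsilon$ times the cost of hierarchical hubbing, for any $0<\epsilon\le1$.

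*Keywords:* robust network design; hierarchical hubbing; stretch; light spanners

---

**1. Introduction.** In robust network design, introduced by Ben-Ameur and Kerivin [3], we are given a network and a *universe* of demand matrices. We choose a *template*, consisting of one path for each pair of terminals, and pay for the capacity needed to route any matrix of the universe on these paths. A template is cheap when pairs that cannot be busy simultaneously share the same edges, and such sharing is obtained by making detours.

The detours are easy to see in the hose model (Fingerhut et al. [14], Duffield et al. [7]), where it is optimal to send all traffic through one hub (Goyal et al. [16]). Olver and Shepherd [21] generalized this model to *tree-demands*, the demands routable on a given capacitated tree $T$. They showed that *hierarchical hubbing*, which embeds $T$ in the network and routes along its image, is an 8-approximation. Two adjacent terminals in different branches of $T$ may then communicate by way of the far side of the network. With transmission delays in mind, Olver and Shepherd note that their dynamic program can respect distance bounds between hubs, or between terminals and hubs. They do not consider what short routes cost.

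That is the question we study. Say that a template has *stretch* $t$ if each of its paths is at most $t$ times as long as the distance between its ends, with edge costs serving as lengths. *By what factor can the cheapest template of stretch $t$ be more expensive than the cheapest template?* We call this factor the *price* of stretch $t$. We are not aware of earlier work on it, for tree-demands or for general universes.

One special case is well understood. If every node is a terminal and the only constraint is that the total demand be at most 1, then the optimum is a minimum spanning tree, and templates of stretch $t$ correspond to $t$-spanners. Here stretch $O(\log n)$ has constant price (Chechik and Wulff-Nilsen [5]), and stretch $O(\epsilon^{-1}\log n)$ has price $1+\epsilon$ (Filtser and Solomon [12], using Bartal et al. [2]). One might hope for the same with tree-demands, since these also have nearly optimal solutions based on a single tree.

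We show that this is false, and find the correct trade-off. For fixed $\epsilon>0$ and $t\ge\log^{1+\epsilon}n$, the worst-case price on $n$-node networks is
$$\Theta\left(1+\frac{\log n}{\log t}\right).$$
Thus stretch $\log^2 n$, or any larger fixed power of $\log n$, has price $\Theta(\log n/\log\log n)$. A constant price requires stretch $n^{\Omega(1)}$ in the worst case.

The upper bound is proved in §2 for arbitrary universes. The algorithm adds shortcuts to a given template, and never examines the universe. Applied to hierarchical hubbing, it gives an $O(1+\log n/\log t)$-approximation for tree-demands with stretch bound $t$, in the above range, without violating the bound.

The lower bound is proved in §3, for tree-demands with unit capacities. The network is the three-dimensional grid, which has fewer than three times as many edges as a spanning tree. So we can afford to use every edge, and the difficulty lies entirely in the capacities. The bound holds even if each pair may split its traffic among many short paths. We also show that the price is $n^{\Theta(1/t)}$ for $3\le t\le\log n/\log\log n$. Between the two ranges of $t$, our bounds are polylogarithmic but do not match.

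The tree in the lower bound is deep, and in §4 we show that this is necessary. For trees of bounded depth, polylogarithmic stretch adds only an $\epsilon$ fraction to the hierarchical hubbing cost. In particular, in the hose model, stretch $O(\epsilon^{-1}\log n)$ has price at most $1+\epsilon$.

**Other related work.** The standard tool for general universes is random embedding into trees (Fakcharoenphol et al. [11]), which controls stretch only in expectation. Embeddings that also give worst-case guarantees were developed for hop-constrained network design and routing by Haeupler et al. [17] and Ghaffari et al. [15], and recently improved by Filtser and Zuzic [13]. These allow lengths unrelated to costs, which we do not. Their loss in cost is governed by the expected distortion, which is $\Omega(\log n)$ however much worst-case distortion is allowed [13]. We go below $\log n$ by keeping most of the given template.

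Our upper bound combines several known ideas. Adding shortcuts at intervals along a cheap solution goes back to shallow-light trees (Awerbuch et al. [1], Khuller et al. [18]). Our hubs are chosen by a variant of the random shifts of Miller et al. [20], and we retain all near-winners, as Elkin and Neiman [8] do for spanners. Lemma 2 is an exact form, for this variant, of a bound on distances to cluster centers summed over scales (Czumaj and Davies [6], Kyng et al. [19]). Gaining a factor by choosing the scale at random is an idea of Fakcharoenphol et al. [10] for 0-extension. In the lower bound, the use of matching duality is standard for hose-type models; see, e.g., Bosman and Olver [4].

**1.1. Model and definitions.** An instance consists of a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes, positive edge costs $c(e)$, terminals $W\subseteq V$, and a universe $\mathcal U$. The universe is a nonempty compact set of nonnegative demand matrices, indexed by unordered pairs of terminals. The *length* of a path $P$ is $c(P)=\sum_{e\in P}c(e)$, and $d$ denotes shortest path distance.

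A template $\mathcal P$ specifies a simple $i$-$j$ path $P_{ij}$ for each pair of terminals. Its capacities and cost are
$$u(e)=\max_{D\in\mathcal U}\sum_{ij:\,e\in P_{ij}}D_{ij},\qquad C(\mathcal P)=\sum_{e\in E}c(e)u(e).$$
When we describe a route as a walk, it is understood to be replaced by a simple path within that walk.

The template has *stretch* $t$ if $c(P_{ij})\le t\,d(i,j)$ for all pairs. We write $\mathrm{OPT}$ for the least cost of a template, and $\mathrm{OPT}_t$ for the least cost of a template of stretch $t$. Let $p(n,t)$ be the supremum of $\mathrm{OPT}_t/\mathrm{OPT}$ over instances with at most $n$ nodes and $\mathrm{OPT}>0$.

In a *multipath* template, each pair has a probability distribution over paths. If $f_{ij}(e)$ is the probability that the $i$-$j$ path contains $e$, then $u(e)=\max_{D\in\mathcal U}\sum_{ij}D_{ij}f_{ij}(e)$. Stretch $t$ then means that every path used obeys the length bound.

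Logarithms are to base 2 unless indicated. In running times, operations on reals and sampling from standard distributions count as single steps.

**2. Shortening an arbitrary template.** In this section we prove the following.

**Theorem 1.** *There is a randomized polynomial time algorithm that takes a network, a template $\mathcal P$, and parameters $s,K>1$, and returns a template $\mathcal P'$ with the following property. For any fixed universe, with probability at least $1/2$, the template $\mathcal P'$ has stretch $1+48s\log_K n$ and*
$$C(\mathcal P')\le(1+24K\log_s n)\,C(\mathcal P).$$

**2.1. Overview of the analysis.** At each distance scale, every node receives a small random set of hubs, and nearby nodes always share one. If $P_{ij}$ is too long, then $i$ and $j$ each follow it for a while, and then leave it for a shared hub. A shortcut that leaves at an edge $e$ carries only traffic that used to cross $e$, so capacity $u(e)$ is enough for it. It therefore suffices to bound the expected length of the shortcuts leaving at $e$ by a multiple of $c(e)$. Using every dyadic scale would give the multiple $O(K\log n)$. We use scales a factor $s$ apart, with a random offset, and this saves a factor of $\log s$.

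**2.2. Random hub sets.** Let $X_z$, for $z\in V$, be independent exponential random variables of mean 1. For $\beta>0$, which we think of as an inverse distance, define
$$\sigma_z(v)=X_z\exp(\beta d(v,z)),\qquad H_\beta(v)=\{z\in V:\ \sigma_z(v)\le K\sigma_y(v)\text{ for all }y\in V\}.$$
We call $H_\beta(v)$ the *hub set* of $v$ at scale $\beta$. Also define the deterministic quantities
$$Z_\beta(v)=\sum_{z\in V}\exp(-\beta d(v,z)),\qquad w_\beta(v,z)=\frac{\exp(-\beta d(v,z))}{Z_\beta(v)},\qquad \mu_\beta(v)=\sum_{z\in V}w_\beta(v,z)\,d(v,z).$$

Let $\mathcal E$ be the event that $X_y\le n^4X_z$ for all $y,z$. For $y\ne z$, we have $\mathbb P(X_y>n^4X_z)=1/(1+n^4)$. Hence $\mathcal E$ fails with probability at most $n(n-1)/n^4\le1/8$.

**Lemma 1.** *For all $\beta>0$ and $v,v'\in V$:*

(i) *If $\beta d(v,v')\le\frac12\ln K$, then a node $z$ minimizing $\sigma_z(v)$ lies in $H_\beta(v)\cap H_\beta(v')$. If $\mathcal E$ holds, then also $d(v,z)\le4\ln n/\beta$.*

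(ii) *For every $z$, $\ \mathbb P(z\in H_\beta(v))\le Kw_\beta(v,z)$.*

(iii) *For every $z$, $\ \mathbb P(z\in H_\beta(v)\setminus H_\beta(v'))\le2K\beta\,d(v,v')\,w_\beta(v,z)$.*

*Proof.* In (i), clearly $z\in H_\beta(v)$. Moving from $v$ to $v'$ changes each $\sigma_y$ by a factor of at most $\sqrt K$. So for all $y$,
$$\sigma_z(v')\le\sqrt K\,\sigma_z(v)\le\sqrt K\,\sigma_y(v)\le K\sigma_y(v'),$$
and $z\in H_\beta(v')$. The distance bound follows from $X_z\exp(\beta d(v,z))\le\sigma_v(v)=X_v$.

For (ii) and (iii), fix $z$, write $w=w_\beta(v,z)$, and put $\rho(v)=\sigma_z(v)/\min_{y\ne z}\sigma_y(v)$. Then $z\in H_\beta(v)$ if and only if $\rho(v)\le K$. The numerator and denominator of $\rho(v)$ are independent exponentials, with rates in the ratio $w:(1-w)$. Thus
$$F(x):=\mathbb P(\ln\rho(v)\le x)=\frac{w\exp(x)}{w\exp(x)+1-w}.$$
In particular $F(\ln K)\le Kw$, which is (ii).

Now $\ln\rho(v')\le\ln\rho(v)+2\beta d(v,v')$. So the event in (iii) implies
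$$\ln K-2\beta d(v,v')<\ln\rho(v)\le\ln K.$$
On this interval $F'=F(1-F)\le F(\ln K)\le Kw$, and (iii) follows. ∎

**Lemma 2.** *For every $v\in V$, we have $\int_0^\infty\mu_\beta(v)\,d\beta=\ln n$. Moreover, $\mu_\beta(v)\le\ln n/\beta$ for all $\beta>0$.*

*Proof.* Observe that $\mu_\beta(v)=-\frac{d}{d\beta}\ln Z_\beta(v)$. We have $Z_0(v)=n$, and $Z_\beta(v)\to1$ as $\beta\to\infty$, which gives the integral. The derivative of $\mu_\beta(v)$ is minus the variance of $d(v,z)$ under the weights $w_\beta(v,\cdot)$. So $\mu_\beta(v)$ is nonincreasing, and $\beta\mu_\beta(v)$ is at most the integral. ∎

**2.3. The rerouting algorithm.** Choose $\theta$ uniformly from $[0,1)$, and let $\mathcal S=\{s^{k+\theta}:k\in\mathbb Z\}$ be the set of scales. For each $\beta\in\mathcal S$ and each edge $e$, independently *mark* $e$ at scale $\beta$ with probability $1-\exp(-\beta c(e))$. These choices are independent of the $X_z$. Fix a shortest path $Q_{vz}$ between each two nodes.

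**Definition 1.** An *exit* is a tuple $(\beta,v,e,z)$, where $\beta\in\mathcal S$, $e=vv'$ is an edge and $z\in H_\beta(v)$, such that $e$ is marked at scale $\beta$ or $z\notin H_\beta(v')$.

Each pair $i,j$ is now treated as follows.

1. Let $\beta$ be the largest scale in $\mathcal S$ with $\beta d(i,j)\le\frac12\ln K$, and put $L=4\ln n/\beta$. If $c(P_{ij})\le L$, keep $P_{ij}$.
2. Otherwise, take $z\in H_\beta(i)\cap H_\beta(j)$ from Lemma 1(i), applied with $v=i$.
3. Follow $P_{ij}$ from $i$, stopping at the first node $v$ whose next edge $e$ makes $(\beta,v,e,z)$ an exit. Do the same from $j$, stopping at $\bar v$. If either scan finds no exit, keep $P_{ij}$.
4. Route from $i$ to $v$ along $P_{ij}$, then along $Q_{vz}$ and $Q_{\bar vz}$ to $\bar v$, and then along $P_{ij}$ to $j$.

It does not matter if the two scans pass each other. At most $n^2$ scales are ever used, so the algorithm runs in polynomial time.

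**Claim 1.** *With probability at least $3/4$, the new template has stretch $1+48s\log_Kn$.*

*Proof.* Condition on $\theta$, and consider a pair with $c(P_{ij})>L$. The shortest initial segment of $P_{ij}$ of length at least $L$ has no edge marked at scale $\beta$ with probability at most $\exp(-\beta L)=n^{-4}$. By a union bound, with probability at least $7/8$ all such segments, at both ends of all such pairs, contain a marked edge. Assume this, and assume $\mathcal E$.

The hub $z$ lies in the hub set of every node reached by a scan, so a scan stops no later than the start of its first marked edge. Each scan therefore travels less than $L$. Since $d(i,z)\le L$, we get $d(v,z)\le2L$ and $d(\bar v,z)\le2L+d(i,j)$. The new route has length at most $6L+d(i,j)$, and so does any route kept in step 1.

Finally, the choice of $\beta$ gives $s\beta d(i,j)>\frac12\ln K$, so $L<8s\,d(i,j)\log_Kn$. ∎

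**2.4. The expected cost.** Let $u$ and $u'$ be the capacities of $\mathcal P$ and $\mathcal P'$, and put
$$Y=\sum_{\text{exits }(\beta,v,e,z)}u(e)\,d(v,z).$$

**Claim 2.** *We have $C(\mathcal P')\le C(\mathcal P)+Y$ and $\mathbb E(Y)\le6K\log_sn\cdot C(\mathcal P)$.*

*Proof.* If an edge $f$ lies on $P'_{ij}$, then either $f\in P_{ij}$, or $f\in Q_{vz}$ for an exit $(\beta,v,e,z)$ with $e\in P_{ij}$. For any $D\in\mathcal U$, the pairs with $e\in P_{ij}$ have total demand at most $u(e)$. Hence
$$u'(f)\le u(f)+\sum_{\text{exits }(\beta,v,e,z):\ f\in Q_{vz}}u(e).$$
Multiplying by $c(f)$ and summing over $f$ gives the first statement.

Condition on $\theta$. An edge $e$ is marked at scale $\beta$ with probability at most $\beta c(e)$. By Lemma 1(ii) and (iii), a tuple $(\beta,v,e,z)$ is thus an exit with probability at most $3K\beta c(e)w_\beta(v,z)$. Therefore
$$\mathbb E(Y\mid\theta)\le3K\sum_{e\in E}c(e)u(e)\sum_{v\in e}\sum_{\beta\in\mathcal S}\beta\mu_\beta(v).$$
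Averaging over $\theta$, substituting $\beta=s^x$, and using Lemma 2, we obtain
$$\mathbb E\sum_{\beta\in\mathcal S}\beta\mu_\beta(v)=\int_{-\infty}^{\infty}s^x\mu_{s^x}(v)\,dx=\frac1{\ln s}\int_0^\infty\mu_\beta(v)\,d\beta=\log_sn.$$
Each edge has two ends, and the claim follows. ∎

By Markov's inequality, $Y\le24K\log_sn\cdot C(\mathcal P)$ with probability at least $3/4$. Together with Claim 1, this proves Theorem 1.

*Remark 1.* Olver and Shepherd [21, §2] express uniform buy-at-bulk network design as an RND problem in which every routing keeps its cost. So Theorem 1 also applies to buy-at-bulk solutions.

**3. Tree-demands.**

**3.1. The demand model.** Let $T$ be a tree with leaf set $W$ and edge capacities $b$. The universe $\mathcal U_T$ consists of the demands that can be routed on $T$ within these capacities. The hose model is the case where $T$ is a star.

Take a map $h:V(T)\to V$ fixing every terminal. For each edge $g=xy$ of $T$, put $\ell(g)=d(h(x),h(y))$, and reserve $b(g)$ units along a shortest $h(x)$-$h(y)$ path. This supports $\mathcal U_T$ if every pair follows the image of its path in $T$. Let $\mathrm{HH}$ be the minimum over $h$ of the total cost $\sum_gb(g)\ell(g)$. Olver and Shepherd [21, §3] show that a minimizing $h$ can be found in polynomial time, and that
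$$\mathrm{OPT}\le\mathrm{HH}\le8\,\mathrm{OPT}.\tag{1}$$

**Theorem 2.** *Let $N\ge2$, and let $G$ be the $N\times N\times N$ grid with unit costs and all nodes terminals. There is a unit-capacity tree $T$ such that $\mathrm{OPT}\le3N^3$ for $\mathcal U_T$, while for every $t\ge3$, every template of stretch $t$, even a multipath one, costs at least*
$$\frac{N^3}{84}\left\lfloor\frac{\log(N/2)}{\log(5t)}\right\rfloor.$$

**3.2. The instance.** Let $V=\{1,\dots,N\}^3$, and call the third coordinate of a node its *layer*. Partition each odd layer into $N$ *rows*, parallel to the first axis. Partition each even layer into $N$ *columns*, parallel to the second axis. A *line* is a row or a column. There are $N^2$ lines, and each node is on exactly one.

The tree $T$ has a central node, from which hangs one path of $N$ further nodes for each line. We call this path the *leg* of the line. The $k$th node of the line is attached, as a leaf, to the $k$th node of the leg. All capacities are 1.

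Map each leg node to the terminal attached to it, and map the center to $(1,1,1)$. The image of a leg has length $N-1$, and its first node is within $2(N-1)$ of the center. So $\mathrm{OPT}\le3N^3$.

A row $A$ and a column $B$ have a unique closest pair of nodes $i\in A$, $j\in B$, one directly above the other. We refer to this pair of terminals as $AB$, and call $d(i,j)$ its *gap*. Only these pairs will be used.

Fix a multipath template of stretch $t$, with capacities $u$ and cost $C$. The plan is to divide $C$ among the lines. For each of a sequence of gaps $\delta$, a typical line must then pay $\Omega(N)$ for edges at distance between $\delta/4$ and $t\delta$ from itself. For well-separated gaps, these payments are disjoint.

**3.3. Dividing the capacity among the lines.**

**Lemma 3.** *For every edge $e$ there are numbers $\pi_e(\Lambda)\ge0$, one for each line $\Lambda$, such that $\sum_\Lambda\pi_e(\Lambda)\le u(e)$, and*
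$$f_{AB}(e)\le\pi_e(A)+\pi_e(B)\qquad\text{for all rows }A\text{ and columns }B.$$

*Proof.* Take any matching between rows and columns, and place a unit demand on each matched pair $AB$. Different pairs use different legs, so this demand is in $\mathcal U_T$. Hence every matching has weight at most $u(e)$ under the weights $f_{AB}(e)$. The lemma is now linear programming duality for bipartite matching. ∎

**3.4. A single pair of lines.** For every edge $e$, fix one of its ends $v_e$. Given a row $A$ and a column $B$ with gap $\delta$, define
$$r_{AB}(v)=d(v,A)+d(v,B)\ge\delta.$$

**Definition 2.** An edge $e$ is *relevant* to $AB$ if $r_{AB}(v_e)\le t\delta$, and both $d(v_e,A)$ and $d(v_e,B)$ are at least $r_{AB}(v_e)/4$. Let $R_{AB}$ be the set of relevant edges.

**Lemma 4.** *If $AB$ has gap $\delta\ge12$, then*
$$\sum_{e\in R_{AB}}\frac{\pi_e(A)+\pi_e(B)}{r_{AB}(v_e)}\ge\frac13.\tag{2}$$

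*Proof.* Write $r=r_{AB}$ and $\phi(v)=d(v,A)/r(v)$. Consider an edge $e=vv'$ with $v=v_e$. Let $\alpha,\gamma$ be the distances from $v$ to $A$ and $B$, and let $\alpha',\gamma'$ be those from $v'$. Since $|\alpha'-\alpha|\le1$ and $|\gamma'-\gamma|\le1$,
$$|\phi(v')-\phi(v)|=\frac{|(\alpha'-\alpha)\gamma'-(\gamma'-\gamma)\alpha'|}{r(v)\,r(v')}\le\frac1{r(v_e)}\le\frac1{12}.\tag{3}$$

Let $P$ be a path used by the pair $AB$. It joins $A$ to $B$ and has length at most $t\delta$, so $r\le t\delta$ at all of its nodes. Let $\psi$ be $\phi$ truncated to the interval $[1/3,2/3]$. As $P$ is traversed, $\phi$ goes from 0 to 1, so $\psi$ goes from $1/3$ to $2/3$.

If $\psi$ changes across an edge $e$ of $P$, then by (3), $\phi(v_e)$ is within $1/12$ of $[1/3,2/3]$. Thus $1/4\le\phi(v_e)\le3/4$, and $e$ is relevant. Again by (3), the change is at most $1/r(v_e)$. Hence
$$\sum_{e\in P\cap R_{AB}}\frac1{r(v_e)}\ge\frac13.$$
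Averaging over $P$ gives $\sum_{e\in R_{AB}}f_{AB}(e)/r(v_e)\ge1/3$. Now apply Lemma 3. ∎

**3.5. Summing over the gaps.** Let $q$ be the odd integer with $4t<q\le4t+2$, so that $13\le q\le5t$. Put $k=\lfloor\log(N/2)/\log(5t)\rfloor$, and let $\mathcal F$ be the set of pairs $AB$ with gap in $\{q,q^2,\dots,q^k\}$.

Each such gap $\delta$ is odd and at most $N/2$. There are $N-\delta$ pairs of layers at distance $\delta$, and each consists of one layer of rows and one of columns. So
$$|\mathcal F|\ge kN^3/2.$$

We add up (2) over $\mathcal F$.

**Claim 3.** *In the resulting sum, each $\pi_e(\Lambda)$ has coefficient at most 14.*

*Proof.* Suppose that $\Lambda$ is a row $A$; columns are handled in the same way. Let $\alpha=d(v_e,A)$, and consider a pair $AB\in\mathcal F$, of gap $\delta$, to which $e$ is relevant. By Definition 2,
$$\delta/4\le\alpha\le t\delta\qquad\text{and}\qquad d(v_e,B)\le3\alpha.$$
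The first condition gives $\alpha\ge1$ and $\delta\in[\alpha/t,4\alpha]$. Since $q>4t$, this determines $\delta$, and leaves at most two layers for $B$. By the second condition, the first coordinate of $B$ takes at most $6\alpha+1\le7\alpha$ values. So there are at most $14\alpha$ columns $B$, and each contributes $1/r_{AB}(v_e)\le1/\alpha$. ∎

It follows that
$$\frac{kN^3}{6}\le\frac{|\mathcal F|}{3}\le14\sum_e\sum_\Lambda\pi_e(\Lambda)\le14\sum_eu(e)=14\,C.$$
This proves Theorem 2.

**3.6. The trade-off.** We can now combine the two bounds.

**Corollary 1.** *The following hold for large $n$. They remain true if the supremum defining $p(n,t)$ is restricted to tree-demands with unit capacities.*

(i) *For fixed $\epsilon>0$ and all $t\ge\log^{1+\epsilon}n$, $\ p(n,t)=\Theta(1+\log n/\log t)$.*

(ii) *For $3\le t\le\log n/\log\log n$, $\ p(n,t)=n^{\Theta(1/t)}$.*

*Proof.* For $t\ge100\log n$, apply Theorem 1 to an optimal template, with $K=2$ and $s=t/(50\log n)$. The stretch is at most $1+0.96t\le t$, and so
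$$p(n,t)\le1+\frac{48\log n}{\log\bigl(t/(50\log n)\bigr)}.\tag{4}$$
In the range of (i), the denominator is $\Omega(\log t)$. The lower bound in (i) follows from $p(n,t)\ge1$ and Theorem 2 with $N=\lfloor n^{1/3}\rfloor$.

For (ii), take $s=2$ and $K=n^{96/(t-1)}$. This gives $p(n,t)\le1+24n^{96/(t-1)}\log n$, which is $n^{O(1/t)}$ because $\log n\le n^{1/t}$.

The lower bound in (ii) is the usual one for spanners. There is a connected graph with at most $n$ nodes, average degree $n^{\Omega(1/t)}$, and no cycle of length at most $t+1$ (Erdős and Sachs [9]). Give it unit costs, and make every node a terminal. Let $T$ be a copy of a spanning tree, with each terminal attached as a leaf to its own copy, and with unit capacities. Then $\mathrm{OPT}\le|V|-1$. With stretch $t$, every edge must be the route between its own ends, and a unit demand on any single pair is in $\mathcal U_T$. So $\mathrm{OPT}_t\ge|E|$. ∎

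For tree-demands, we can start from hierarchical hubbing instead of an optimal template, losing a factor of 8 by (1). Since $\mathrm{OPT}\le\mathrm{OPT}_t$, this gives a randomized $O(1+\log n/\log t)$-approximation for the cheapest template of stretch $t$, in the range of (i).

**4. Shallow hierarchies.** The tree of §3.2 has paths with $2N+2$ edges. When $T$ is shallow, a long route must contain a single long tree edge, and that edge can afford shortcuts at all much smaller scales.

**Theorem 3.** *Suppose that every path in $T$ has at most $m$ edges, where $m\ge2$, and let $0<\epsilon\le1$. For any network, there is a template for $\mathcal U_T$ of stretch $(260\,\epsilon^{-1}\ln n)^{m-1}$ and cost at most $(1+\epsilon)\mathrm{HH}$. It can be found in polynomial time with probability at least $1/2$.*

*Proof.* Let $h$ be an optimal hub map, and keep its reservations. We use the hub sets of §2.2 with $K=8$, at the scales $\beta\in\{2^k:k\in\mathbb Z\}$. Put $M=256\,\epsilon^{-1}\ln n$.

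Consider each edge $g$ of $T$, each end $x$ of $g$, and each scale with $1/\beta\le2\ell(g)/M$. For every $z\in H_\beta(h(x))$, reserve $b(g)$ further units on a shortest path from $h(x)$ to $z$. Call these paths the *shortcuts* of $g$. By Lemmas 1(ii) and 2, their expected total length is at most
$$2\sum_{1/\beta\le2\ell(g)/M}\frac{K\ln n}{\beta}\le\frac{8K\ln n}{M}\,\ell(g)=\frac\epsilon4\,\ell(g).$$
So with probability at least $3/4$, all the shortcuts together cost at most $\epsilon\,\mathrm{HH}$. Assume this, and assume $\mathcal E$. Both hold with probability at least $5/8$.

To route a pair $i,j$, we move two pointers $x,x'$ towards each other along the $i$-$j$ path in $T$, starting from $x=i$ and $x'=j$. Let $\lambda$ be $d(i,j)$ plus the sum of $\ell(g)$ over the edges crossed so far. Then $d(h(x),h(x'))\le\lambda$ at all times.

While at least two edges remain between the pointers, and the next edge $g$ of one of them has $\ell(g)<M\lambda$, move that pointer across $g$. There are at most $m-2$ moves, so at the end
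$$\lambda\le(1+M)^{m-2}d(i,j).$$
The process can stop in two ways.

- One edge remains. Its length is $d(h(x),h(x'))\le\lambda$. We keep the hierarchical hubbing route, which has length at most $2\lambda$.
- The next edges $g,g'$ of the two pointers both have length at least $M\lambda$. Choose the scale with $\lambda\le1/\beta<2\lambda$. Since $\beta d(h(x),h(x'))\le1\le\frac12\ln K$, Lemma 1(i) gives a common hub $z$ of $h(x)$ and $h(x')$, with $d(h(x),z)\le8\lambda\ln n$. Both $g$ and $g'$ have shortcuts at this scale. We route along the images of the crossed edges and the two shortcuts to $z$. The length is at most $(2+16\ln n)\lambda$.

In both cases the length is at most $(1+M)\lambda\le(1+M)^{m-1}d(i,j)$, and $1+M\le260\,\epsilon^{-1}\ln n$.

The image of a tree edge $g$, and each shortcut of $g$, is used only by pairs whose path in $T$ contains $g$. These pairs have total demand at most $b(g)$, so the reservations suffice. Only the shortcuts actually used need to be computed. ∎

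In the hose model $m=2$, and $\mathrm{HH}=\mathrm{OPT}$ by the VPN theorem (Goyal et al. [16]). Theorem 3 then gives stretch $O(\epsilon^{-1}\log n)$ at cost at most $(1+\epsilon)\mathrm{OPT}$.

**5. Conclusion.** We have determined the worst-case price of stretch $t$ to within a constant factor for $t\ge\log^{1+\epsilon}n$, and shown that tree-demands attain it. We have not determined it for $t$ near $\log n$. At $t=100\log n$, Theorem 2 and (4) place it between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

The dependence on depth is also open. For a constant price, Theorem 2 shows that the stretch must grow polynomially with $m$, whereas the bound in Theorem 3 is exponential in $m$. Finally, our lower bound uses both the third dimension and the fact that routes are fixed in advance. It would be interesting to know whether, for tree-demands, polylogarithmic stretch has constant price in planar networks, or under dynamic routing.
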